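\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\title{Power Spectrum Signatures of Randomly Perturbed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The power spectrum signature of a vertex is the spectral measure of the normalized Laplacian at that vertex. Yacoubou Djima and Yim showed that it is stable in the Wasserstein metric, and proposed to refine their bound for random perturbations. We determine how far such a refinement can go. On graphs of minimum degree at least $d\ge3$, independent noise of size $\epsilon$ on the edge weights moves a signature by at most order $\epsilon/\sqrt d+(\epsilon/d)\log(1/\epsilon)$ in expectation. We construct simple $d$-regular graphs that attain this rate for all $d$ and $\epsilon$. In particular, there are cubic graphs on which random noise is, up to a constant, as harmful as the worst perturbation of any Laplacian. For independent deletion of edges with probability $p$, the optimal rate is $\sqrt{p/d}$, with no logarithm. None of these bounds depends on the number of vertices or on spectral gaps.
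\end{abstract}

\maketitle

{\small{\it Keywords:} Power spectrum, Graph Laplacian, Wasserstein distance, Random perturbations, Lower bounds, Percolation}

\section{Introduction}

The graphs that arise in shape analysis and network science are rarely known exactly. Their edge weights are measured with error, and some of their edges go unobserved. A vertex feature is therefore useful only if it tolerates noise. Many popular features come from the graph Laplacian, including the heat kernel signature \cite{SOG} and spectral graph wavelets \cite{HVG}. Each integrates a chosen function against the spectral measure at a vertex, which is also known as the local density of states \cite{DBB}.

In \cite{YY}, Yacoubou Djima and Yim use this measure itself as the feature and call it the \emph{power spectrum signature}. Their main theorem says that the signatures of a unit vector $f$ under two $n\times n$ Hermitian matrices satisfy
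\begin{equation}\label{eq:YY}
W_1(\mu_f^H,\mu_f^{H'})\le n\|H-H'\|,
\end{equation}
even when the spectra are degenerate. They leave open the corresponding question for random perturbations, naming random Hermitian matrices, random edge weights, and random changes to the edge set. Results of Aleksandrov and Peller \cite{AP1,AP2} reduce the factor $n$ in \eqref{eq:YY} to a logarithm. The examples that require a logarithm use carefully designed perturbations, so one might expect it to disappear under independent noise. We show that it does not, even on cubic graphs.

\subsection{Contribution and Organization}

In Section~\ref{sec:setup}, we define the noise model and a response function that describes the first-order change of a signature. We also compare our setting with earlier work.

In Section~\ref{sec:main}, we prove our main result, Theorem~\ref{thm:main}. It identifies the optimal rate for edge-weight noise, up to constants, jointly in the noise level and the degree. Most of the work lies in the lower bound. We build regular graphs with a distinguished vertex whose signature contains a small Cantor-like measure, in such a way that the noise on a separate $4$-cycle moves mass across each gap of that measure.

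In Section~\ref{sec:apps}, we find the optimal rates for edge deletion and for random matrices with independent entries. The lower bound for deletion needs a second construction. Two technical lemmas are proved in Appendix~\ref{app}.

\section{Power Spectrum Signatures under Noise}\label{sec:setup}

\subsection{Preliminaries and Notation}

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the norm of $L^1(\R)$. Inner products are linear in the second argument.

Let $H$ be a Hermitian matrix and $f$ a unit vector, and let $f_\lambda$ be the projection of $f$ onto the $\lambda$-eigenspace of $H$. The \emph{power spectrum} $\mu_f^H$ is the probability measure with mass $\|f_\lambda\|^2$ at each eigenvalue $\lambda$. Its distribution function is $F_f^H$, so that
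\[
W_1(\mu_f^H,\mu_f^{H'})=\|F_f^H-F_f^{H'}\|_1 .
\]

Let $G$ be a finite simple graph without isolated vertices, with adjacency matrix $A$ and degree matrix $D=\operatorname{diag}(d_x)$. We put $N=D^{-1/2}AD^{-1/2}$, so the normalized Laplacian is $L=I-N$. The indicator vector of a vertex $x$ is $\delta_x$.

\subsection{Definitions \& Properties}

\begin{definition}[Edge noise]
A \emph{noise of size} $\epsilon\in(0,1]$ is a random variable $\xi\in[-1,1]$ with $\E\xi=0$ and $\E\xi^2=\epsilon^2$. Give each edge $e$ of $G$ the weight $1+\xi_e$, where the $\xi_e$ are independent copies of $\xi$. Let $\tilde A,\tilde D,\tilde N,\tilde L$ be the matrices of this weighted graph, with the convention $0^{-1/2}=0$. The \emph{displacement} of the signature of $f$ is
\[
\W(G,f)=W_1(\mu_f^L,\mu_f^{\tilde L})=W_1(\mu_f^N,\mu_f^{\tilde N}).
\]
\end{definition}

Both $N$ and $\tilde N$ have norm at most one. We write $\boldsymbol\xi=(\xi_e)$ for the vector of all the noise variables.

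\begin{example}\label{ex:noise}
The \emph{sign noise} takes the values $\pm\epsilon$ with equal probability. For $0<p\le1/2$, the \emph{deletion noise} equals $-1$ with probability $p$ and $p/(1-p)$ otherwise. It has $\epsilon^2=p/(1-p)$ and $\E|\xi|=2p$. All surviving edges then have the same weight, so $\tilde L$ is the normalized Laplacian of the graph obtained by deleting each edge independently with probability $p$.
\end{example}

To linearize a signature, we first smooth it at a scale $\eta>0$. Consider the difference of Cauchy densities
\[
\varrho_\eta(s)=2\cdot\frac{\eta}{\pi(s^2+\eta^2)}-\frac{2\eta}{\pi(s^2+4\eta^2)}
=\frac{6\eta^3}{\pi(s^2+\eta^2)(s^2+4\eta^2)} .
\]
This is an even probability density with variance $2\eta^2$. Let $\zeta$ be a random variable with this density. Let $\omega$ be the function equal to $0$ on $(0,\eta)$, to $2$ on $[\eta,2\eta]$, and to $1$ on $(2\eta,\infty)$. Since $\arctan(s/\eta)=\int_\eta^\infty\re\,(s-iy)^{-1}dy$, we have
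\begin{equation}\label{eq:cdf}
\Prob(\lambda+\zeta\le t)=\frac12-\frac1\pi\int_0^\infty\omega(y)\re\frac1{\lambda-t-iy}\,dy .
\end{equation}

\begin{definition}[Response function]
Let $R(z)=(H-z)^{-1}$. The \emph{response} of $(H,f)$ to a Hermitian matrix $X$ at scale $\eta$ is
\[
\Phi_X^{H,f}(t)=\frac1\pi\int_0^\infty\omega(y)\re\ip{f}{R(t+iy)XR(t+iy)f}\,dy,\qquad t\in\R.
\]
We omit the superscripts when they are clear.
\end{definition}

\begin{proposition}\label{prop:formula}
Let $U_{\lambda,\lambda'}$ be the uniform probability measure on the segment between $\lambda$ and $\lambda'$, which is a point mass if $\lambda=\lambda'$. Then
\begin{equation}\label{eq:formula}
\Phi_X=-\sum_{\lambda,\lambda'}\ip{f_\lambda}{Xf_{\lambda'}}\;\varrho_\eta*U_{\lambda,\lambda'} .
\end{equation}
In particular, $\|\Phi_X\|_1\le\|X\|_F$.
\end{proposition}

\begin{proof}
Pairing the terms $(\lambda,\lambda')$ and $(\lambda',\lambda)$ gives
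\begin{equation}\label{eq:expand}
\ip{f}{R(z)XR(z)f}=\sum_{\lambda,\lambda'}\frac{\re\ip{f_\lambda}{Xf_{\lambda'}}}{(\lambda-z)(\lambda'-z)} .
\end{equation}
Take the divided difference of \eqref{eq:cdf} between $\lambda$ and $\lambda'$, or the derivative if they coincide. The left side becomes $-(\varrho_\eta*U_{\lambda,\lambda'})(t)$, and $(\lambda-z)^{-1}$ becomes $-(\lambda-z)^{-1}(\lambda'-z)^{-1}$. This proves \eqref{eq:formula}. The last claim follows from the Cauchy--Schwarz inequality, since the $f_\lambda$ are orthogonal and $\sum\|f_\lambda\|^2=1$.
\end{proof}

\subsection{Connections to other stability results}

\subsubsection{Deterministic perturbations}
Suppose that $H,H'$ have size $n$ and spectra in $[0,2]$, and that $\|H-H'\|\le\theta\le2$. Aleksandrov and Peller \cite{AP1,AP2} show that every $1$-Lipschitz function $g$ satisfies
\begin{equation}\label{eq:AP}
\|g(H)-g(H')\|\le C\theta\bigl(1+\log\min\{n,2/\theta\}\bigr).
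\end{equation}
By duality, the same bound holds for $W_1(\mu_f^H,\mu_f^{H'})$. In \cite{AP2}, they show that the factor $\log n$ is sharp, and they give a dimension-free lower bound of order $\theta\sqrt{\log(2/\theta)}$. Those lower bounds involve neither graph Laplacians nor random perturbations.

One can combine \eqref{eq:AP} with norm estimates for random Laplacians, such as those of \cite{Ol}, but this does not give our rates. On large graphs, $\|\tilde L-L\|$ can be of order $\epsilon$ under sign noise whatever the degree, and of order one under deletions however small $p$ is.

\subsubsection{Random perturbations}
The closest probabilistic work that we know of is by Benaych-Georges, Enriquez and Micha\"il \cite{BEM}. They expand the spectral measure at a basis vector using resolvents, as we do. Their expansion is asymptotic and concerns a fixed smooth test function. It also assumes that the noise has independent entries in the eigenbasis of $H$, which is not generally true of edge noise. In graph signal processing, Gao, Isufi and Ribeiro \cite{GIR} study the effect of random edge deletion on a fixed graph filter. In contrast, the Wasserstein distance lets the test function depend on the noise. Proposition~\ref{prop:fixed} shows that this changes the rate.

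\subsubsection{Gadget constructions}
Our main example realizes a prescribed matrix as the low-energy part of a sparse one. This idea, and its analysis by Schur complements, comes from the perturbation gadgets of Hamiltonian complexity \cite{KKR,CMP}. Here all weights must be $\pm1$, so we obtain small couplings from exponentially decaying null vectors, like those of the Su--Schrieffer--Heeger chain \cite{SSH}. We then remove the signs by a $2$-lift, as in \cite{BL}.

\section{Stability of Power Spectra under Edge Noise}\label{sec:main}

We begin with the main result and then develop the ingredients of its proof.

\begin{theorem}\label{thm:main}
Let $d\ge3$ be an integer and let $\xi$ be a noise of size $\epsilon$.
\begin{enumerate}
\item[(a)] For every graph $G$ of minimum degree at least $d$ and every unit vector $f$,
\[
\E\,\W(G,f)\le C\left(\frac{\epsilon}{\sqrt d}+\min\Bigl\{\frac\epsilon d,\ \E|\xi|\Bigr\}\log\frac1\epsilon\right).
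\]
\item[(b)] If $\E\xi^4\le\beta\epsilon^4$, there are a connected simple $d$-regular graph $G$ with at most $Cd^2/\epsilon$ vertices and a vertex $x$ such that
\[
\E\,\W(G,\delta_x)\ge c_\beta\left(\frac{\epsilon}{\sqrt d}+\frac\epsilon d\log\frac1\epsilon\right),
\]
where $c_\beta>0$ depends only on $\beta$.
\item[(c)] For the sign noise, and $G,f$ as in \textup{(a)}, we have $\E\,|\W(G,f)-\E\,\W(G,f)|\le C\epsilon/\sqrt d$.
\end{enumerate}
\end{theorem}

Thus (a) is optimal for every noise of bounded kurtosis, and the logarithm matters precisely when $d$ is below order $\log^2(1/\epsilon)$.

\begin{remark}[Random noise attains the worst case]
Take $d=3$ and sign noise with $\epsilon\le1/2$, and let $n\le C/\epsilon$ be the order of the graph in (b). By Lemma~\ref{lem:normal}, we always have $\|\tilde L-L\|\le4\epsilon$. By (b), (c) and Markov's inequality, with probability at least $1-C/\log(1/\epsilon)$,
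\[
\W(G,\delta_x)\ \ge\ c\,\epsilon\log(1/\epsilon)\ \ge\ c\,(\log n)\,\|\tilde L-L\| .
\]
So nearly all sign patterns on one unweighted cubic graph attain both forms of the deterministic bound \eqref{eq:AP}.
\end{remark}

\subsection{Linearization and upper bounds}

The next two lemmas hold for any random Hermitian matrix $X$, with no independence assumption. Their parameters $\sigma$ and $\tau$ are versions of the strong and weak variances used in matrix concentration, see for example \cite{BBH}.

\begin{lemma}\label{lem:linear}
If $\E\|Xu\|^2\le\sigma^2\|u\|^2$ for every fixed complex vector $u$, then
\[
\E\,\bigl\|F_f^{H+X}-F_f^H-\Phi_X\bigr\|_1\le3\eta+2\sigma^2/\eta .
\]
\end{lemma}

\begin{proof}
Convolution with $\varrho_\eta$ changes a distribution function by at most $\E|\zeta|\le\sqrt2\,\eta$ in $L^1$. Let $R$ and $\tilde R$ be the resolvents of $H$ and $H+X$ at $t+iy$, so that $\tilde R=R-RXR+RX\tilde RXR$. By \eqref{eq:cdf},
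\[
\bigl|\bigl(\varrho_\eta*(F_f^{H+X}-F_f^H)\bigr)(t)-\Phi_X(t)\bigr|
\le\frac2\pi\int_\eta^\infty\|XR^*f\|\,\|XRf\|\,\frac{dy}y .
\]
Since $\|R^*f\|=\|Rf\|$, the product of norms has expectation at most $\sigma^2\|Rf\|^2$. Moreover,
\begin{equation}\label{eq:ward}
\int_\R\|R(t+iy)f\|^2\,dt=\frac\pi y .
\end{equation}
Integration in $t$ and $y$ gives the term $2\sigma^2/\eta$.
\end{proof}

\begin{lemma}\label{lem:response}
Let $\|H\|\le1$ and $\eta\le1$. If $\E|\ip u{Xv}|\le\tau\|u\|\|v\|$ for all fixed complex vectors $u,v$, then
\[
\E\|\Phi_X\|_1\le\tau\bigl(4+2\log(1/\eta)\bigr).
\]
\end{lemma}

\begin{proof}
We have $\E|\ip f{RXRf}|\le\tau\|Rf\|^2$. First consider $|t|\le2$. By \eqref{eq:ward}, the range $\eta\le y\le1$ contributes at most $2\tau\log(1/\eta)$. Since $\|Rf\|\le1/y$, the range $y>1$ contributes at most $8\tau/\pi$.

Now let $|t|>2$. As a function of $y$, each term of \eqref{eq:expand} has both poles in the same half-plane. Its integral over $\R$ vanishes, and hence so does the integral of its real part over $(0,\infty)$. We may therefore replace $\omega$ by $\omega-1$, which is bounded by $1$ and supported in $[0,2\eta]$. This gives $\E|\Phi_X(t)|\le\frac{2\tau}{\pi}(|t|-1)^{-2}$, whose integral over $|t|>2$ is $4\tau/\pi$. Finally, $12/\pi<4$.
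\end{proof}

The normalization makes $\tilde N$ a nonlinear function of the noise. The linear part of $\tilde N-N$ is
\begin{equation}\label{eq:Xprime}
X'=Y-\tfrac12(ZN+NZ),\qquad Y=D^{-1/2}(\tilde A-A)D^{-1/2},\quad Z=\tilde DD^{-1}-I .
\end{equation}

\begin{proposition}\label{prop:reduce}
Let $G$ have minimum degree at least $d$, and put $\sigma=\epsilon/\sqrt d$. At any scale $\eta\in[4^{-5}\sigma,\sigma]$,
\[
\E\,\bigl\|F_f^{\tilde N}-F_f^N-\Phi_{X'}^{N,f}\bigr\|_1\le C\sigma .
\]
Consequently, $\E\,\bigl|\W(G,f)-\|\Phi_{X'}^{N,f}\|_1\bigr|\le C\sigma$.
\end{proposition}

\begin{proof}
Let $X=\tilde N-N$. By Lemma~\ref{lem:normal}(i), we can apply Lemma~\ref{lem:linear} to $X$ with parameter $8\sigma$. By Lemmas~\ref{lem:normal}(ii) and~\ref{lem:response}, we have $\E\|\Phi_X-\Phi_{X'}\|_1\le C\sigma^2(1+\log(1/\sigma))\le C\sigma$.
\end{proof}

\subsection{Lower bounds}

The two terms in Theorem~\ref{thm:main}(b) come from different graphs. The first is caused by the splitting of a large eigenspace.

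\begin{lemma}\label{lem:Kdd}
If $\E\xi^4\le\beta d\epsilon^4$, then $\E\,\W(K_{d,d},\delta_x)\ge c_\beta\,\epsilon/\sqrt d$ for every vertex $x$.
\end{lemma}

\begin{proof}
Write the $d\times d$ array of weights as $J+\Xi$, where $J$ is the all-ones matrix. Let $s_i(\cdot)$ denote singular values in decreasing order. The eigenvalues of $N$ are $1,0,\dots,0,-1$. Those of $\tilde N$ are $\pm\tilde s_1,\dots,\pm\tilde s_d$ with $\tilde s_i\ge s_i(J+\Xi)/(2d)$, because all weighted degrees are at most $2d$. The average of the vertex signatures is the empirical eigenvalue distribution. By vertex transitivity and the convexity of $W_1$,
\[
\E\,\W(K_{d,d},\delta_x)\ge\frac1{2d^2}\,\E\sum_{i\ge2}s_i(J+\Xi).
\]

We have $\E\sum s_i(\Xi)^2=d^2\epsilon^2$ and $\E\sum s_i(\Xi)^4\le2d^3\epsilon^4+d^2\E\xi^4\le(\beta+2)d^3\epsilon^4$. H\"older's inequality then gives $\E\sum s_i(\Xi)\ge d^{3/2}\epsilon/\sqrt{\beta+2}$. Since $s_i(J+\Xi)\ge s_{i+1}(\Xi)$ and $s_1(\Xi)+s_2(\Xi)\le\sqrt2\|\Xi\|_F$,
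\[
\E\sum_{i\ge2}s_i(J+\Xi)\ge\frac{d^{3/2}\epsilon}{\sqrt{\beta+2}}-\sqrt2\,d\epsilon .
\]
This suffices if $d\ge8(\beta+2)$.

For smaller $d$, let $Q$ be a $2\times2$ submatrix of $J+\Xi$. As $\|Q\|\le4$, we have $s_2(J+\Xi)\ge|\det Q|/4$. Conditioning on one entry of $Q$ gives $\E|\det Q|\ge\E|\xi|$, and $\E|\xi|\ge\epsilon/\sqrt{\beta d}$ by H\"older's inequality.
\end{proof}

For the logarithmic term, we first study a model matrix. Fix an integer $k\ge1$ and $\kappa>0$. On the space of functions on $\{\pm1\}^k$, let $K_0$ be multiplication by
\[
\lambda_s=\kappa\sum_{i=1}^ks_i4^{-i},
\]
and let $f_0$ be the constant function $2^{-k/2}$. For a word $w\in\{\pm1\}^j$ with $0\le j<k$, define the Haar function $h_w$ by $h_w(s)=2^{-(k-j)/2}s_{j+1}$ if $s$ begins with $w$, and $h_w(s)=0$ otherwise. Together with $f_0$, these functions form an orthonormal basis.

\begin{lemma}\label{lem:cantor}
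At scale $\eta=4^{-k-2}\kappa$, there are pairwise disjoint intervals $J_w\subset[-\kappa/3,\kappa/3]$ such that
\[
\sum_w\int_{J_w}\Phi^{K_0,f_0}_{h_wh_w^T}(t)\,dt\ge\frac k{16}.
\]
\end{lemma}

\begin{proof}
For $w$ of length $j$, put $\ell=\kappa4^{-j-1}\ge16\eta$ and $t_w=\kappa\sum_{i\le j}w_i4^{-i}$. Define
\[
I_w=[t_w-\tfrac43\ell,\ t_w+\tfrac43\ell],\qquad J_w=(t_w-\tfrac13\ell,\ t_w+\tfrac13\ell).
\]
The intervals $I_{w+},I_{w-}$ of the two extensions of $w$ are $t_w\pm\ell+[-\ell/3,\ell/3]$. They lie in $I_w$, on opposite sides of $J_w$ and at distance $\ell/3$ from it. Hence the $J_w$ are disjoint. Also, $\lambda_s\in I_{w\pm}$ whenever $s$ begins with $w\pm$.

In \eqref{eq:formula}, the pair $(s,s')$ has coefficient $-2^{-k}h_w(s)h_w(s')$. The pairs on opposite sides of $J_w$ have positive coefficients with sum $2^{-j-1}$. Those on the same side have negative coefficients with sum $-2^{-j-1}$.

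By Chebyshev's inequality, $\Prob(|\zeta|\ge\ell/3)\le18/256<1/10$. For a pair on the same side, $\varrho_\eta*U_{\lambda_s,\lambda_{s'}}$ therefore gives $J_w$ mass at most $1/10$. For a pair on opposite sides, the segment between $\lambda_s$ and $\lambda_{s'}$ has length at most $8\ell/3$, and it contains $J_w-\zeta$ whenever $|\zeta|<\ell/3$. The mass of $J_w$ is then at least $\frac9{10}\cdot\frac14$. Thus the integral over $J_w$ is at least $2^{-j-1}(\frac9{40}-\frac1{10})=2^{-j}/16$. We finish by summing over the $2^j$ words of each length $j<k$.
\end{proof}

Next, we place this model inside a regular graph so that each direction $h_wh_w^T$ is carried by four edges. An \emph{alternating square} of $G$ is a symmetric matrix with entries $+1,-1,+1,-1$ on the consecutive edges of a $4$-cycle of $G$, and zeros elsewhere. Its row sums vanish.

\begin{proposition}\label{prop:graph}
Let $d,m\ge3$ be integers and put $\eta=4^{-5m}$. There are a simple $d$-regular graph $G$ with at most $Cd^2/\eta$ vertices, a vertex $x$, alternating squares $\Delta_w$, and pairwise disjoint intervals $J_w$ such that, at scale $\eta$,
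\[
\sum_w\int_{J_w}\bigl|\Phi^{A,\delta_x}_{\Delta_w}(t)\bigr|\,dt\ge\frac m{64}-C .
\]
\end{proposition}

\begin{proof}
Take $k=m-2$, $r=4m$ and $\kappa=4^{-r}$, so that $\eta=4^{-k-2}\kappa=\kappa^{5/4}$. Let $J_w$ be the intervals of Lemma~\ref{lem:cantor}. Enlarge the model space by one new orthonormal vector $h_w'$ for each $w$, and extend $K_0$ by zero. Let $K$ be the matrix of this operator in the orthonormal basis
\[
f_0,\qquad (h_w+h_w')/\sqrt2,\qquad(h_w-h_w')/\sqrt2 .
\]
It has norm at most $\kappa$ and size $M=2^{k+1}-1\le2^{r-4}$.

Lemma~\ref{lem:gadget} provides a signed graph $\Gamma$ of maximum degree three that simulates $K$. It has at most $CMr2^r\le C/\eta$ vertices. Denote by $o,a_w,b_w$ its distinguished vertices corresponding to the basis vectors above, and put $R_\Gamma=(A_\Gamma-z)^{-1}$. For $z=t+iy$ with $|t|\le\kappa$ and $y\ge\eta$, the lemma gives
\begin{equation}\label{eq:entries}
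\Bigl|R_\Gamma(o,v)-\frac\gamma{\sqrt2}\ip{f_0}{(K_0-z)^{-1}h_w}\Bigr|\le C\Bigl(1+\frac{\kappa^{1/4}}y\Bigr),\qquad v\in\{a_w,b_w\},
\end{equation}
with a fixed $\gamma\in[1/2,1]$. We turn $\Gamma$ into $G$ in three steps.
\begin{enumerate}
\item Replace each vertex $v$ by two vertices $v^+,v^-$. Replace a positive edge $uv$ by $u^+v^+$ and $u^-v^-$, and a negative edge by $u^+v^-$ and $u^-v^+$.
\item For each $w$, add the four edges between $\{a_w^+,a_w^-\}$ and $\{b_w^+,b_w^-\}$. Distinguished vertices have degree one and are nonadjacent in $\Gamma$. So the graph remains simple, with maximum degree three.
\item While some pair $v^\pm$ has degree less than $d$, take a new copy of $K_{d,d}$ and a path $q'qq''$ in it. Remove $qq'$ and $qq''$, and add $q'q''$, $qv^+$ and $qv^-$.
\end{enumerate}
The result is simple and $d$-regular, and has the stated size. Put $x=o^+$.

Define an isometry $\iota$ by $\iota\delta_v=(\delta_{v^+}-\delta_{v^-})/\sqrt2$. Steps (2) and (3) give $v^+$ and $v^-$ the same new neighbors, so $A\iota=\iota A_\Gamma$. The matrix
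\[
\Delta_w=2\,\iota\,(\delta_{a_w}\delta_{b_w}^T+\delta_{b_w}\delta_{a_w}^T)\,\iota^T
\]
is an alternating square on the edges added in step (2). Since $\iota^T\delta_x=\delta_o/\sqrt2$, we obtain
\[
\ip{\delta_x}{(A-z)^{-1}\Delta_w(A-z)^{-1}\delta_x}=2R_\Gamma(o,a_w)R_\Gamma(o,b_w).
\]
All resolvents here have norm at most $1/y$. By \eqref{eq:entries}, this quantity therefore differs from $\gamma^2\ip{f_0}{(K_0-z)^{-1}h_w}^2$ by at most $C\min\{y^{-1}+\kappa^{1/4}y^{-2},\ y^{-2}\}$. Integrating in $y$, we get for $|t|\le\kappa$
\[
\bigl|\Phi^{A,\delta_x}_{\Delta_w}(t)-\gamma^2\Phi^{K_0,f_0}_{h_wh_w^T}(t)\bigr|
\le C\Bigl(1+\log\frac1\eta+\frac{\kappa^{1/4}}\eta\Bigr)\le\frac C\kappa .
\]
The intervals $J_w$ have total length at most $\kappa$, and $\gamma^2\ge1/4$. The claim now follows from Lemma~\ref{lem:cantor}.
\end{proof}

We can now assemble the proof of the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
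Put $\sigma=\epsilon/\sqrt d$. We will use the inequality $\frac\epsilon d(1+\log d)\le C\sigma$.

(a) Apply Proposition~\ref{prop:reduce} at scale $\sigma$. By Lemma~\ref{lem:normal}(iii), we can apply Lemma~\ref{lem:response} to $X'$ with $\tau=\min\{3\epsilon/d,\,2\E|\xi|\}$. Since $\log(1/\sigma)=\log(1/\epsilon)+\frac12\log d$, the bound follows.

(b) If $\epsilon\sqrt d\ge4^{-10}$, then $\frac\epsilon d\log\frac1\epsilon\le C\sigma$, and Lemma~\ref{lem:Kdd} suffices. Otherwise, let $m\ge3$ be the least integer with $\eta:=4^{-5m}\le\epsilon\sqrt d$, and take $G$ and $x$ from Proposition~\ref{prop:graph}. Here $N=A/d$. We compute the responses of $(N,\delta_x)$ at scale $\eta/d$, which lies in $[4^{-5}\sigma,\sigma]$.

By linearity, $\Phi^{N,\delta_x}_{X'}=\sum_e\xi_e\Phi_e$ for some deterministic functions $\Phi_e$. Conditioning on one variable and using Jensen's inequality, we find
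\[
\E\,\bigl|\Phi^{N,\delta_x}_{X'}(t)\bigr|\ge\E|\xi|\cdot\max_e|\Phi_e(t)|\qquad\text{for every }t.
\]
If we substitute the entries of $\Delta_w$ for $\boldsymbol\xi$ in \eqref{eq:Xprime}, then $Z=0$ and $X'=\Delta_w/d$. So $\Phi^{N,\delta_x}_{\Delta_w/d}$ is a signed sum of four of the $\Phi_e$. Rescaling \eqref{eq:formula} shows that $\Phi^{N,\delta_x}_{\Delta_w/d}(t/d)=\Phi^{A,\delta_x}_{\Delta_w}(t)$. Integrating over the disjoint intervals $d^{-1}J_w$ therefore gives
\[
\E\,\bigl\|\Phi^{N,\delta_x}_{X'}\bigr\|_1\ge\frac{\E|\xi|}{4d}\Bigl(\frac m{64}-C\Bigr).
\]
Now $5m\log4\ge\log(1/\epsilon)-\frac12\log d$, and $\epsilon/\sqrt\beta\le\E|\xi|\le\epsilon$. By Proposition~\ref{prop:reduce},
\[
\E\,\W(G,\delta_x)\ge\frac c{\sqrt\beta}\,\frac\epsilon d\log\frac1\epsilon-C\sigma .
\]
If the first term on the right is at least twice the second, the component of $G$ containing $x$ proves (b). If not, $K_{d,d}$ does, by Lemma~\ref{lem:Kdd}.

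(c) At scale $\sigma$, the function $\varphi(\boldsymbol\xi)=\|\Phi_{X'}\|_1$ is a seminorm. By Proposition~\ref{prop:formula} and Lemma~\ref{lem:normal}(iii), it is $(3/d)$-Lipschitz. Let $g$ be a subgradient of $\varphi$ at $\boldsymbol\xi$, and obtain $\boldsymbol\xi^{(e)}$ by resampling $\xi_e$. Then $\varphi(\boldsymbol\xi)-\varphi(\boldsymbol\xi^{(e)})\le2\epsilon|g_e|$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} gives
\[
\operatorname{Var}\varphi(\boldsymbol\xi)\le\sum_e\E\bigl(\varphi(\boldsymbol\xi)-\varphi(\boldsymbol\xi^{(e)})\bigr)_+^2\le36\epsilon^2/d^2 .
\]
Proposition~\ref{prop:reduce} completes the proof.
\end{proof}

\section{Applications}\label{sec:apps}

\subsection{Random edge deletion}

Deletions affect only a fraction $p$ of the edges, which might suggest a displacement of order $p$ on graphs of bounded degree. The worst case is in fact of order $\sqrt p$. On the other hand, unlike sign noise of the same variance, deletions never produce a logarithm.

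\begin{theorem}\label{thm:delete}
Let $d\ge3$ and $0<p\le1/2$, and delete edges independently with probability $p$. For every graph $G$ of minimum degree at least $d$ and every unit vector $f$,
\[
\E\,\W(G,f)\le C\sqrt{p/d}.
\]
Conversely, there are a simple graph $G$ with all degrees in $[d,5d]$ and a vertex $x$ such that $\E\,\W(G,\delta_x)\ge c\sqrt{p/d}$.
\end{theorem}

The example uses the expanders that Marcus, Spielman and Srivastava obtain from $K_{3,3}$ by repeated $2$-lifts.

\begin{fact}[\cite{MSS}]\label{fact:mss}
For every $j\ge0$, there is a connected simple cubic bipartite graph on $6\cdot2^j$ vertices whose adjacency eigenvalues other than $\pm3$ lie in $[-2\sqrt2,2\sqrt2]$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:delete}]
By Example~\ref{ex:noise}, we have $p\le\epsilon^2\le2p$ and $\min\{\epsilon/d,\E|\xi|\}\le\sqrt{2p\epsilon/d}\le2p^{3/4}/\sqrt d$. Since $p^{1/4}\log(1/p)$ is bounded, Theorem~\ref{thm:main}(a) gives the upper bound. If $pd\ge1$, then $\E\xi^4\le\epsilon^2\le d\epsilon^4$, and Lemma~\ref{lem:Kdd} gives the lower bound. From now on, assume $pd<1$, and choose $h\ge1$ with $1\le pd\,4^h<4$.

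\emph{The graph.} Let $G_0$ be the graph of Fact~\ref{fact:mss} on $6\cdot4^h$ vertices, and pick two vertices $u_h,u_h'$ on the same side. Let $U$ consist of the vertices of $G_0$ and new points $u_j,u_j'$ for $0\le j<h$. Let $\mathcal S$ consist of the edges of $G_0$, viewed as two-element sets, and the triples
\[
S_j=\{u_j,u_{j+1},u_{j+1}'\},\qquad S_j'=\{u_j',u_{j+1},u_{j+1}'\},\qquad0\le j<h .
\]
Start with no edges on $U$. For each $S\in\mathcal S$, add a copy of $K_{d+1,d}$ with larger side $q^S_0,\dots,q^S_d$. Join each of $q^S_1,\dots,q^S_d$ to every point of $S$. This defines $G$, and all its degrees lie in $[d,5d]$. Put $x=u_0$.

Let $\phi$ equal $(-2)^{-j}$ at $u_j$ and $u_j'$ for $0\le j\le h$. Extend it to $G_0$ so that it is constant on each side, with opposite values on the two sides, and set $\phi=0$ outside $U$. Then $\phi$ sums to zero on every $S\in\mathcal S$, so $A\phi=0$. Also $\|\phi\|^2\le8/3+6<9$. Since $D^{1/2}\phi\in\ker N$,
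\begin{equation}\label{eq:atom}
\mu^N_{\delta_x}(\{0\})\ge\frac d{5d\cdot9}=\frac1{45}.
\end{equation}

\emph{Two events.} Let $\mathcal E_1$ be the event that no edge at any $q_0^S$ or $q_1^S$ is deleted. It involves at most $(2d+3)(9\cdot4^h+2h)\le120/p$ edges, so $\Prob(\mathcal E_1)\ge c$. Let $\mathcal E_2$ be the event that, for some edge $S$ of $G_0$ and some $i\ge2$, exactly one edge at $q_i^S$ is deleted and its other end $v$ lies in $S$. There are $9\cdot4^h(d-1)\ge6/p$ independent trials, each with success probability $2p(1-p)^{d+1}\ge p/8$. Hence $\Prob(\mathcal E_2)\ge c$. The two events depend on disjoint sets of edges, so $\Prob(\mathcal E_1\cap\mathcal E_2)\ge c$.

\emph{The atom moves.} Suppose that both events occur, and let $\hat A,\hat D$ be the adjacency and degree matrices of the surviving unweighted graph. Then
\begin{equation}\label{eq:range}
\hat A(\delta_{q_1^S}-\delta_{q_0^S})=\one_S\quad\text{for all }S\in\mathcal S,\qquad
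\hat A(\delta_{q_1^S}-\delta_{q_i^S})=\delta_v\quad\text{for }S,i,v\text{ as in }\mathcal E_2 .
\end{equation}
Put $g_j=\delta_{u_j}+\delta_{u_j'}$. From $\delta_x=\one_{S_0}-g_1$ and $g_j=\one_{S_j}+\one_{S_j'}-2g_{j+1}$, we get
\begin{equation}\label{eq:chain}
\delta_x=\one_{S_0}-\sum_{j=1}^{h-1}(-2)^{j-1}(\one_{S_j}+\one_{S_j'})-(-2)^{h-1}g_h .
\end{equation}
Let $B$ be the unsigned vertex--edge incidence matrix of $G_0$. The kernel of $BB^T=3I+A_{G_0}$ is spanned by the restriction of $\phi$, and its other eigenvalues are at least $3-2\sqrt2$. For one choice of sign, $g_h\pm2\delta_v$ is orthogonal to that kernel. It therefore equals $B\alpha=\sum_S\alpha_S\one_S$ for some $\alpha$ with $\|\alpha\|\le C$.

Together with \eqref{eq:range} and \eqref{eq:chain}, this gives $\delta_x=\hat A\chi$ with $\|\chi\|\le C2^h$. Hence $\delta_x=\tilde N\chi'$, where $\chi'=\hat D_{xx}^{1/2}\hat D^{1/2}\chi$ satisfies $\|\chi'\|\le5d\|\chi\|\le C_0\sqrt{d/p}$ for an absolute constant $C_0$. With $s=\sqrt{p/d}/(10C_0)$, it follows that
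\[
\mu^{\tilde N}_{\delta_x}([-s,s])\le s^2\|\chi'\|^2\le\frac1{100}.
\]
Comparing with \eqref{eq:atom}, we conclude that $\W(G,\delta_x)\ge s/100$ on $\mathcal E_1\cap\mathcal E_2$.
\end{proof}

\subsection{Matrices with independent entries}

When the noise is spread over all entries of the matrix, the factor $n$ in \eqref{eq:YY} gives way to a constant.

\begin{proposition}
Let $X$ be a real symmetric $n\times n$ matrix whose entries on and above the diagonal are independent and centered, with variance at most $\epsilon^2/n$. For every Hermitian $H$ and unit vector $f$,
\[
\E\,W_1(\mu_f^H,\mu_f^{H+X})\le8\epsilon .
\]
For $H=0$, $f=\delta_1$ and entries $\pm\epsilon/\sqrt n$, the left side is at least $\epsilon/\sqrt2$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:linear} with $\sigma=\eta=\epsilon$ bounds the left side by $5\epsilon+\E\|\Phi_X\|_1$. For every fixed matrix $Q$, we have $\E|\tr(QX)|\le\epsilon\sqrt{2/n}\,\|Q\|_F$. So the terms of \eqref{eq:formula} with $\lambda=\lambda'$ contribute at most $\sqrt2\,\epsilon$.

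Before convolution, the other terms form a step function. On the gap $J$ between two consecutive eigenvalues, its value is $-\tr(Q_JX)$. Here $Q_J=\sum f_{\lambda'}f_\lambda^*/|\lambda-\lambda'|$, summed over the ordered pairs separated by $J$. The squared lengths of the gaps between $\lambda$ and $\lambda'$ sum to at most $|\lambda-\lambda'|^2$, so $\sum_J|J|^2\|Q_J\|_F^2\le1$. There are fewer than $n$ gaps, so by the Cauchy--Schwarz inequality these terms also contribute at most $\sqrt2\,\epsilon$.

In the example, $\E(X^2)_{11}=\epsilon^2$ and $\E(X^4)_{11}\le2\epsilon^4$. H\"older's inequality gives $\E\int|t|\,d\mu^X_{\delta_1}\ge\epsilon/\sqrt2$.
\end{proof}

\subsection{Heat kernel and wavelet signatures}

These signatures integrate a fixed function against the power spectrum. They are more stable than the power spectrum itself.

\begin{proposition}\label{prop:fixed}
In the setting of Theorem~\ref{thm:main}\textup{(a)}, every fixed $1$-Lipschitz function $g:\R\to\R$ satisfies
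\[
\E\,\bigl|\ip f{(g(\tilde L)-g(L))f}\bigr|\le C\epsilon/\sqrt d .
\]
\end{proposition}

\begin{proof}
The inner product equals $\int g'(1-t)\,(F_f^{\tilde N}-F_f^N)(t)\,dt$. By Proposition~\ref{prop:reduce}, we may replace it by $\int g'(1-t)\,\Phi_{X'}(t)\,dt$. This is a linear form in $\boldsymbol\xi$, bounded by $\|X'\|_F\le3\|\boldsymbol\xi\|/d$. Its second moment is thus at most $9\epsilon^2/d^2$.
\end{proof}

In particular, no single test function detects the logarithm in Theorem~\ref{thm:main}(b), however badly that function behaves under deterministic perturbations.

\section{Conclusion and Future Work}

We have found the optimal size-independent stability rates of power spectrum signatures under random edge weights, random edge deletion, and perturbations with independent entries. Independence of the edge noise improves on the deterministic theory when the degrees are large. For weight noise on graphs of bounded degree, it gains only a constant factor in the worst case.

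Several questions remain. We have not treated the random addition of edges, which has a nonzero mean effect on the Laplacian. Our examples concern one distinguished vertex, and we do not know whether the logarithm survives averaging over all vertices. Finally, we do not know the optimal rate as a joint function of $d$, $\epsilon$ and the number of vertices.

\appendix

\section{Normalization and Simulation Lemmas}\label{app}

\begin{lemma}\label{lem:normal}
Let $G$ have minimum degree at least $d$. Put $\sigma=\epsilon/\sqrt d$ and $X=\tilde N-N$, and let $X'$ be as in \eqref{eq:Xprime}. Then $\|X\|\le4\max_e|\xi_e|$. Moreover, for all fixed complex unit vectors $u,v$:
\begin{enumerate}
\item[(i)] $\E\|Xu\|^2\le64\sigma^2$;
\item[(ii)] $\E|\ip u{(X-X')v}|\le18\sigma^2$;
\item[(iii)] $\|X'\|_F\le3\|\boldsymbol\xi\|/d$ and $\E|\ip u{X'v}|\le\min\{3\epsilon/d,\ 2\E|\xi|\}$.
\end{enumerate}
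\end{lemma}

\begin{proof}
The diagonal entries of $Z$ are $Z_x=d_x^{-1}\sum_{y\sim x}\xi_{xy}$, so $\E Z_x^2\le\sigma^2$. Write $T=(I+Z)^{1/2}=I+S$. Then $|S_x|\le|Z_x|$ and $Z=2S+S^2$. By independence,
\[
\E\|Su\|^2\le\sigma^2,\qquad\E\|Yu\|^2=\sum_x\sum_{y\sim x}\frac{\epsilon^2|u_y|^2}{d_xd_y}\le\sigma^2 .
\]
The identity $T\tilde NT=N+Y$ holds even if some weighted degrees vanish. It gives
\begin{equation}\label{eq:identity}
X=Y-S\tilde N-\tilde NS-S\tilde NS .
\end{equation}
Entrywise comparison with $N$ shows that $\|Y\|\le\max|\xi_e|$, and clearly $\|S\|\le\|Z\|\le\max|\xi_e|\le1$. The first assertion follows.

(i) Put $g=\tilde NTu$. Then $Xu=(g-Nu)-\tilde NSu$ and $T(g-Nu)=Yu-SNu$. So the coordinates with $T_x\ge1/2$ contribute at most $16\sigma^2$ to $\E\|g-Nu\|^2$. For the others, put $q_x=\sum_{y\sim x}|u_y|^2/d_y$, and note that $\sum_xq_x=1$. By the Cauchy--Schwarz inequality,
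\[
|g_x|^2\le\sum_{y\sim x}(1+\xi_{xy})\frac{|u_y|^2}{d_y}\le2q_x,\qquad|(Nu)_x|^2\le q_x .
\]
Since $\Prob(T_x<1/2)\le4\sigma^2$, these coordinates contribute at most $24\sigma^2$. Hence $(\E\|Xu\|^2)^{1/2}\le(\sqrt{40}+1)\sigma\le8\sigma$.

(ii) By \eqref{eq:identity},
\[
X-X'=\tfrac12(S^2N+NS^2)-SX-XS-S\tilde NS .
\]
Applying the Cauchy--Schwarz inequality to each term gives the bound $(1+8+8+1)\sigma^2$.

(iii) Extend the linear map $\boldsymbol\xi\mapsto X'$ to complex vectors $\boldsymbol\xi$. We have $\|Y\|_F^2\le2\|\boldsymbol\xi\|^2/d^2$ and
\[
\|ZN\|_F^2\le\frac1d\sum_x|Z_x|^2\le\frac1d\sum_x\frac1{d_x}\sum_{y\sim x}|\xi_{xy}|^2\le\frac{2\|\boldsymbol\xi\|^2}{d^2}.
\]
Thus $\|X'\|_F\le3\|\boldsymbol\xi\|/d$. As above, $\|X'\|\le2\max|\xi_e|$. By duality, the coefficients in $\ip u{X'v}=\sum_e\alpha_e\xi_e$ satisfy $\sum|\alpha_e|^2\le9/d^2$ and $\sum|\alpha_e|\le2$. These give the two bounds on the expectation.
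\end{proof}

A \emph{signed graph} $\Gamma$ is a simple graph with edge weights $\pm1$. We write $A_\Gamma$ for its weighted adjacency matrix.

\begin{lemma}\label{lem:gadget}
Let $r\ge4$ be an integer and $\kappa=4^{-r}$. Let $K$ be a real symmetric matrix of size $M\le2^{r-4}$ with $\|K\|\le\kappa$. There are a signed graph $\Gamma$ of maximum degree three with at most $CMr2^r$ vertices, pairwise nonadjacent vertices $o_1,\dots,o_M$ of degree one, and a number $\gamma\in[1/2,1]$ such that
\[
\bigl|(A_\Gamma-z)^{-1}(o_a,o_b)-\gamma\,(K-z)^{-1}(a,b)\bigr|\le C\Bigl(1+\frac{\kappa^{1/4}}y\Bigr)
\]
for all $a,b$ and all $z=t+iy$ with $|t|\le\kappa$ and $y\ge\kappa^{5/4}$.
\end{lemma}

\begin{proof}
\emph{Step 1: decaying null vectors.} Define a rooted binary tree $\mathcal T$ as follows. All nodes of depth at most $r-2$ are internal. Each internal node of depth between $r-2$ and $3r-2$ has one internal child and one leaf child. Each internal node of depth $3r-1$ has two leaf children. Thus $\mathcal T$ has at most $Cr2^r$ nodes, and at least $2^{r-2}\ge4M$ leaves at each depth from $r-1$ to $3r$.

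Put $\psi(v)=2^{-\operatorname{depth}(v)}$ and $\gamma=\|\psi\|^{-2}$. There are at most $2^j$ nodes of depth $j$, so $\gamma\in[1/2,1]$. The values of $\psi$ on the leaves sum to $1$, so
\begin{equation}\label{eq:leaves}
\sum_{v\text{ a leaf}}\psi(v)^2\le2^{1-r}=2\kappa^{1/2}.
\end{equation}

Take $M$ copies $\mathcal T_a$ of $\mathcal T$, with roots $o_a$ and functions $\psi_a$. Their nodes will be vertices of $\Gamma$, but their edges will not be edges of $\Gamma$. Let $B$ be the matrix whose columns are indexed by the nodes and which has, for each internal node $v$ with children $v',v''$, the two rows
\[
u\mapsto u(v')+u(v'')-u(v),\qquad u\mapsto u(v')-u(v'').
\]
The vectors $\sqrt\gamma\,\psi_a$ form an orthonormal basis of $\ker B$. Let $\Psi$ be the matrix with these columns. Write $B=B_1-B_2$, where $B_2$ consists of the terms $u(v)$. Then $B_1B_1^T=2I$ and $\|B_2\|\le1$, so
\begin{equation}\label{eq:gap}
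\|B^T\chi\|\ge(\sqrt2-1)\|\chi\|\qquad\text{for all }\chi .
\end{equation}

\emph{Step 2: encoding the entries.} Put $\alpha_{ab}=K_{ab}/\gamma$ for $a<b$, and $\alpha_{aa}=K_{aa}/(2\gamma)$. Since $|\alpha_{ab}|\le2^{-(2r-1)}$, rounding it toward zero to a multiple of $2^{-6r}$ gives a number $\pm\sum_{i\in I_{ab}}2^{-i}$ with $I_{ab}\subset\{2r-1,\dots,6r\}$. For each $i\in I_{ab}$, match an unused leaf of depth $\lfloor i/2\rfloor$ in $\mathcal T_a$ with another unused leaf of depth $\lceil i/2\rceil$ in $\mathcal T_b$. Give this edge the sign of $\alpha_{ab}$. Each pair $a\le b$ uses at most four leaves of any given depth, and each tree belongs to $M$ pairs, so there are enough leaves.

Let $\Lambda$ be the signed adjacency matrix of this matching, and put $K'=\Psi^T\Lambda\Psi$. Every entry of $K'-K$ has modulus at most $2\kappa^3$. Using also \eqref{eq:leaves}, we have
\begin{equation}\label{eq:small}
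\|\Lambda\|\le1,\qquad\|K'-K\|\le2M\kappa^3\le\kappa^2,\qquad\|\Lambda\Psi\|\le\sqrt2\,\kappa^{1/4}.
\end{equation}
Let $\Gamma$ have one vertex for each node and one for each row of $B$, with
\[
A_\Gamma=\begin{pmatrix}\Lambda&B^T\\B&0\end{pmatrix}.
\]
Roots have degree one and are nonadjacent. Other internal nodes have degree three. Leaves and row vertices have degree two or three.

\emph{Step 3: the resolvent.} Splitting the space of functions on the nodes as $\ker B\oplus(\ker B)^\perp$, we can write
\[
A_\Gamma=\begin{pmatrix}K'&V^T\\V&A_0\end{pmatrix},\qquad
V=\begin{pmatrix}V_0\\0\end{pmatrix},\qquad
A_0=\begin{pmatrix}\Lambda_0&B_0^T\\B_0&0\end{pmatrix}.
\]
By \eqref{eq:small}, $\|V\|\le\sqrt2\,\kappa^{1/4}$ and $\|\Lambda_0\|\le1$. By \eqref{eq:gap}, $B_0$ is square and invertible with $\|B_0^{-1}\|\le\sqrt2+1$. Hence
\[
A_0^{-1}=\begin{pmatrix}0&B_0^{-1}\\B_0^{-T}&-B_0^{-T}\Lambda_0B_0^{-1}\end{pmatrix}
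\]
has norm at most $9$. Since $|t|\le\kappa\le1/256$, the resolvent $R_0=(A_0-z)^{-1}$ has norm at most $10$.

The zero block of $A_0^{-1}$ gives the key cancellation $V^TA_0^{-1}V=0$. Therefore
\[
\Sigma:=V^TR_0V=z\,V^TA_0^{-1}R_0V,\qquad\|\Sigma\|\le C\kappa^{1/2}(\kappa+y).
\]
With $Q=(K'-z-\Sigma)^{-1}$, the Schur complement formula reads
\[
(A_\Gamma-z)^{-1}=\begin{pmatrix}Q&-QV^TR_0\\-R_0VQ&R_0+R_0VQV^TR_0\end{pmatrix}.
\]
As a block of a resolvent, $Q$ has norm at most $1/y$. The other three blocks thus have norm at most $C(1+\kappa^{1/4}/y)$. For $y\ge\kappa^{5/4}$, the resolvent identity gives
\[
\|Q-(K-z)^{-1}\|\le\frac{\kappa^2+C\kappa^{1/2}(\kappa+y)}{y^2}\le\frac{C\kappa^{1/4}}y .
\]
Extending $\Psi$ by zero on the row vertices, we conclude that
\[
\|(A_\Gamma-z)^{-1}-\Psi(K-z)^{-1}\Psi^T\|\le C(1+\kappa^{1/4}/y).
\]
The lemma follows because $\Psi^T\delta_{o_a}=\sqrt\gamma\,\delta_a$.
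\end{proof}

\end{document}
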